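# Compressible Signal Recovery with Exponential-Family Noise: The Moment of Order $2-q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the restricted isometry property (RIP) guarantees recovery of compressible signals on the same terms as recovery of sparse ones. We ask whether this remains true for random exponential-family noise, and show that it does not. If compressibility is measured in $l_q$, $0\le q\le1$, then every RIP matrix allows recovery at the Gaussian rate, provided that the absolute central moment of order $2-q$ of the measurements is bounded below. No upper bound on the variance or on the signal is needed, and the order $2-q$ cannot be increased. For sparse signals ($q=0$), a variance bounded away from zero is necessary and sufficient, and we determine the worst-case error of every family up to absolute constants. For $q=1$, the mean absolute deviation takes the place of the variance, and a convex program attains the bound. We also determine, up to logarithms, the slower rates that hold when only a higher moment is bounded below. For logistic regression with logits in $[-B,B]$, the optimal noise constant is $e^{B/(2-q)}$, up to a power of $B$.

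## I. Introduction

Candès, Romberg and Tao [7] proved two recovery theorems for RIP matrices, one for sparse signals and one for compressible signals. Rish and Grabarnik [18] considered both for measurements drawn from an exponential family with natural parameters $Ax^0$, that is, for a *Generalized Linear Model (GLM)*. They observed that the noise enters the proofs only through a "tube constraint", so that the compressible case requires no work beyond the sparse case.

That observation concerns a deterministic setting, in which each measurement is assumed to be close to its mean. The resulting bound adds up $n$ coordinatewise errors, and grows like $\sqrt n$ at a fixed noise level. When the noise is random, one hopes instead for the Gaussian rate $\sqrt{S\log(em/S)}$, where $S$ is the sparsity and $m$ the length of the signal. This suggests the following question. *For which exponential families does RIP alone give the Gaussian rate, and is the answer the same for sparse and for compressible signals?*

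We show that the answers differ. The Fisher information, which here is the variance of a measurement, governs sparse signals. For signals that are compressible in $l_q$, its role is taken by the moment of order $2-q$. For every $q_0\in[0,1)$, we give an explicit family for which the Gaussian guarantee holds exactly when $q\le q_0$. The loss beyond this threshold is polynomial. For example, over the ball $\|x\|_1\le\sqrt n$, a lower bound on the variance guarantees squared error $n^{-1/3}$ per measurement and no better, whereas the Gaussian rate is $n^{-1/2}$ (both up to logarithms).

The exponent has a simple informal explanation. Suppose that the information in a measurement comes from a jump of size $M$ that occurs with small probability $\pi$. A shift of all natural parameters by $1/M$ can then be imitated by moving only a fraction $\pi$ of them, each by slightly more than $1/M$. This hides a squared error $nM^{-2}$ at an $l_q^q$ cost of about $n\pi M^{-q}$. The ratio of the two is $1/(\pi M^{2-q})$.

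## II. Background

### A. Recovery of Sparse and Compressible Signals

Let $A$ be an $n$ by $m$ matrix with rows $A_i$. Let $1\le S\le m/4$ be an integer, and put $L=\log(em/S)$.

**Definition 1 (Restricted Isometry Property)** *The constant $\delta_k$ of $A$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $v$ with at most $k$ nonzero entries.*

Write $x_S$ for the vector that keeps the $S$ largest entries of $x$ in absolute value. As in [9], [11], compressibility is measured by

$$e_q(x)=S^{1/2-1/q}\,\|x-x_S\|_q,\qquad 0<q\le 1.$$

We set $e_0(x)=0$ if $x$ is $S$-sparse, and $e_0(x)=\infty$ otherwise.

**Theorem 1 [7]** *Let $\delta_{4S}\le1/4$ and $\|y-Ax^0\|_2\le\epsilon$. A minimizer $x^*$ of $\|x\|_1$ subject to $\|y-Ax\|_2\le\epsilon$ satisfies $\|x^*-x^0\|_2\le C(\epsilon+e_1(x^0))$, with $C$ absolute.*

For standard Gaussian noise, the lasso allows $\epsilon$ to be replaced by $\sqrt{SL}$ [5]. The Gaussian minimax rates over $l_q$-balls are given in [17].

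We use the block decomposition of [7]. If the entries of $v$ are sorted by magnitude and cut into blocks of size $S$, the Euclidean norms of the blocks sum to at most $\|v_S\|_2+\|v\|_1/\sqrt S$. Hence, when $\delta_{4S}\le 1/4$,

$$\|Av\|_2\le 2\big(\sqrt S\|v\|_\infty+\|v\|_1/\sqrt S\big).\tag{1}$$

### B. Exponential-family distributions and their deviations

**Definition 2** *An **exponential family** consists of the laws $P_\theta$, $\theta\in\Theta$, with densities $p_\theta(y)=e^{\theta y-\psi(\theta)}$ relative to a measure on $\mathbb R$ that is not concentrated at one point. Here $\Theta$ is a known interval of positive length, possibly unbounded, inside the interior of the natural parameter space. A signal $x$ is **admissible** if $Ax\in\Theta^n$. The measurements of an admissible signal $x^0$ are independent, with $y_i\sim P_{A_ix^0}$.*

The law $P_\theta$ has variance $\psi''(\theta)$ and is stochastically increasing in $\theta$. The closest earlier result for fixed matrices that we know of assumes two-sided bounds on this variance.

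**Theorem 2 [1]** *Suppose that $\Theta$ is closed, $\psi''\ge v>0$ on $\Theta$, and $\psi''\le U$ on $\mathbb R$. Suppose also that any $\operatorname{rank}(A)$ columns of $A$ are linearly independent and $S\le\operatorname{rank}(A)$. Then a complexity-penalized maximum likelihood estimator has Kullback–Leibler risk at most $C(U/v)SL$ over admissible $S$-sparse signals.*

This gives squared error of order $(U/v^2)SL$ in the natural parameters. Under RIP we will obtain $SL/v$, even when $U=\infty$.

Upper bounds on the variance are also used in [14], [16], and the bounds for penalized likelihood in [19] deteriorate as the variances become more unequal. Baraud and Chen [4] treat arbitrary families, with an extra logarithmic factor. Their Hellinger loss is capped at one per measurement, so it does not control Euclidean error. Chen and Maleki [8] obtain guarantees for compressible signals from phaseless, one-bit and ReLU measurements with Gaussian matrices.

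Our results are stated in terms of the following quantities.

**Definition 3** *For $1\le p\le2$, the **least deviation of order $p$** of the family is*

$$\tau_p=\inf_{\theta\in\Theta}\ \min_{a\in\mathbb R}\ \big(E_\theta|Y-a|^p\big)^{1/p}.$$

Thus $\tau_1\le\tau_p\le\tau_2$ and $\tau_2^2=\inf_\Theta\psi''$. Centering at the mean changes $\tau_p$ by at most a factor of two. Since $Y-\psi'(\theta)$ is the score, these moments are generalized Fisher informations, of the kind used in Cramér–Rao inequalities by Barankin [3] and Vajda [22]. Table I gives examples. In its last two rows the variance is unbounded above.

TABLE I. Least deviations of some common families, up to absolute constants.

| Distribution | Parameter range | $\tau_p$ |
|---|---|---|
| Gaussian, variance $\sigma^2$ | all means | $\sigma$ |
| Bernoulli | logit in $[-B,B]$ | $e^{-B/p}$ |
| Poisson | mean at least $\mu_0$ | $\min\{\mu_0^{1/p},\mu_0^{1/2}\}$ |
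| Exponential | mean at least $\mu_0$ | $\mu_0$ |

### C. Probabilistic tools

Besides symmetrization, we use three standard facts. Throughout, $s_i$ are independent uniform signs.

*Contraction.* Let $G$ be convex and nondecreasing, and let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For real functions $t_i$ and $\Pi$ on an index set,

$$E\,G\Big(\sup_u\Big[\sum_is_i\varphi_i(t_i(u))-\Pi(u)\Big]\Big)\le E\,G\Big(\sup_u\Big[\sum_is_it_i(u)-\Pi(u)\Big]\Big).\tag{2}$$

This is the two-point inequality in the proof of [13, Theorem 4.12], applied one coordinate at a time.

*Concentration* [12, Theorem 1.1]. Let $\Xi$ be the supremum of countably many sums $\sum_i f_i(y_i)$, where the $y_i$ are independent and the summands are centered and lie in $[-1,1]$. If each sum has variance at most $V$, then

$$P(\Xi\ge E\Xi+u)\le\exp\big(-u^2/(4E\Xi+2V+3u)\big).\tag{3}$$

*Vapnik–Chervonenkis (VC) classes.* Let $\mathcal J$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $D\ge1$. Dudley's bound and [24, Theorem 2.6.4] give

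$$E\sup_{J\in\mathcal J}\sum_{i\in J}s_i\alpha_i\le C\sqrt D\,\|\alpha\|_2.\tag{4}$$

## III. Our Contribution

We first formalize the guarantee in question. A *decoder* is a possibly randomized function of $y$. It may depend on $A$, $S$, $q$ and the family. Positive constants $c,C$ may change from line to line, and depend only on $q$ unless stated otherwise.

**Definition 4** *A family has the **$q$-recovery property** with constants $(K,K')$ if the following holds. For all $n,m,S$ and every $A$ with $\delta_{4S}\le1/4$, there is a decoder $x^*$ such that, for each admissible $x^0$, with probability at least $3/4$,*

$$\|x^*-x^0\|_2\le K\sqrt{SL}+K'e_q(x^0).$$

We prove the four main theorems first. The lemmas they rely on follow.

**Theorem 3** *Let $0\le q\le1$, $\tau_{2-q}>0$ and $\delta_{4S}\le1/4$. There is a decoder such that, for each admissible $x^0$, with probability at least $1-e^{-2SL}$,*

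$$\|x^*-x^0\|_2\le C\Big(\frac{\sqrt{SL}}{\tau_{2-q}}+e_q(x^0)\Big).\tag{5}$$

*The constant $C$ depends only on $q$.*

*Proof:* For two members of the family with densities $p_0,p_1$, put

$$\rho=\frac{p_1-p_0}{p_1+p_0},\qquad\Delta_p=\bar E|\rho|^p,\tag{6}$$

where $\bar E$ is expectation under the density $(p_0+p_1)/2$.

We prove a slightly more general statement. Suppose that $0<\tau\le\tau_2$, $d_*\ge0$, and

$$\Delta_{2-q}\ge\tfrac1{16}\min\{1,(\tau d)^{2-q}\}\quad\text{for all pairs of parameters at distance }d\ge d_*.\tag{7}$$

Then some decoder achieves, with the stated probability,

$$\|x^*-x^0\|_2\le C\big(\sqrt{SL}/\tau+e_q(x^0)+d_*\sqrt n\big).\tag{8}$$

By Lemma 1, eq. 7 holds with $\tau=\tau_{2-q}$ and $d_*=0$, which gives the theorem. Replacing $y,\theta,x,d_*$ by $y/\tau,\tau\theta,\tau x,\tau d_*$, we may assume that $\tau=1$.

Let $\mathcal Z$ be the set of $2S$-sparse vectors in $\mathbb Z^m$. Put $r(z,z')=\|A(z-z')\|_2/3$, so that $r(z,z')^2\ge\|z-z'\|_2^2/12$ on $\mathcal Z$. For $b>0$, let

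$$H(b)=\big\{h:\ \|h\|_\infty\le b/\sqrt S,\ \ \|h\|_q^q\le3S(b/\sqrt S)^q\big\},\tag{9}$$

where for $q=0$ the expression $\|h\|_q^q$ counts nonzero entries.

Obtain $z\in\mathcal Z$ by rounding the $2S$ largest entries of $x^0$ to nearest integers and deleting the others. Each deleted entry has magnitude at most $e_q(x^0)/\sqrt S$. Therefore $x^0-z\in H(b)$ for every $b\ge\sqrt S+e_q(x^0)$, and in particular $\|x^0-z\|_2\le\sqrt3(\sqrt S+e_q(x^0))$.

Lemma 2 constructs a data-dependent relation "$z$ beats $z'$" on $\mathcal Z$. Following Birgé's method of estimation by tests [6], define

$$\operatorname{rad}(u)=\sup\{r(u,u'):u'\in\mathcal Z,\ u\text{ does not beat }u'\}.$$

Let $x^*$ be the first element of $\mathcal Z$, in a fixed enumeration, with $\operatorname{rad}(x^*)\le\inf\operatorname{rad}+1$.

Put $r_*=C_1(\sqrt{SL}+e_q(x^0)+d_*\sqrt n)$, with $C_1$ large. By Lemma 2,

$$P(\operatorname{rad}(z)>r_*)\le\sum_{z':\,r(z,z')>r_*}2e^{-cr(z,z')^2}\le2e^{-cr_*^2/2}\binom m{2S}\Big(\sum_{k\in\mathbb Z}e^{-ck^2/24}\Big)^{2S}\le e^{-2SL}.$$

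At least one of $z,x^*$ fails to beat the other. Thus $\operatorname{rad}(z)\le r_*$ implies $r(z,x^*)\le r_*+1$, and eq. 8 follows. ■

This decoder is not computationally efficient. For $q=1$ it can be replaced by a convex program. Let $\zeta_i$ be independent uniform variables on $(0,1)$, let $\Phi$ be the standard normal distribution function, and set

$$g_i(\theta)=-\Phi^{-1}\big(P_\theta(Y<y_i)+\zeta_iP_\theta(Y=y_i)\big).\tag{10}$$

Up to sign, these are the randomized quantile residuals of Dunn and Smyth [10]. Each $g_i$ is continuous and nondecreasing, so it has a convex antiderivative $\ell_i$. On the convex set of admissible signals, consider the objective

$$J(x)=\sum_i\ell_i(A_ix)+\lambda\|x\|_1.\tag{11}$$

For standard Gaussian noise this is the lasso. In general, the same $\lambda$ works for every family; see [20] for a different, asymptotic approach to such pivotal tuning.

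**Theorem 4** *There are absolute constants $C_0,C$ with the following property. Let $\tau_1>0$, $\delta_{4S}\le1/4$ and $\lambda=C_0\sqrt L$. For each admissible $x^0$, with probability at least $1-e^{-2SL}$, every admissible $x^*$ with $J(x^*)\le J(x^0)+1/\tau_1$ obeys*

$$\|x^*-x^0\|_2\le C\Big(\frac{\sqrt{SL}}{\tau_1}+\frac{\|x^0-x^0_S\|_1}{\sqrt S}\Big).$$

*In particular, this applies to any minimizer of $J$ computed to accuracy $1/\tau_1$.*

*Proof:* Rescale as before so that $\tau_1=1$. This multiplies differences of $J$ by the original $\tau_1$. Put

$$\theta_i^0=A_ix^0,\qquad Z_i=g_i(\theta_i^0),\qquad D_i(t)=g_i(\theta_i^0+t)-Z_i.$$

The $Z_i$ are independent standard normal variables, and $tD_i(t)\ge0$. Define

$$\tilde D_i(t)=\operatorname{sign}(t)\min\{|D_i(t)|,1+|t|/2\},\qquad R_i(t)=Z_it+\int_0^t\tilde D_i(u)\,du.$$

Then $\ell_i(\theta_i^0+t)-\ell_i(\theta_i^0)\ge R_i(t)$. By Lemma 3,

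$$|\tilde D_i(t)-t/2|\le C(1+|Z_i|),\qquad E|\tilde D_i(t)|\ge\max\Big\{\frac{\min(1,|t|)}{32},\frac{|t|}2-C\Big\}\ge c|t|.$$

Hence $ER_i(t)\ge c_1t^2$. Moreover, $X_i=R_i-ER_i$ vanishes at zero and has Lipschitz constant at most $C(1+|Z_i|)$.

Let $N(v)=\|v\|_2+\|v\|_1/\sqrt S$. By the block decomposition, the unit ball of $N$ lies in the convex hull of the $S$-sparse unit vectors. It therefore lies in twice the convex hull of a set of at most $\binom mS5^S\le e^{3SL}$ such vectors.

Fix $b>0$. Let $\Xi$ be the supremum of $-\sum_iX_i(A_iv)$ over all $v$ with $N(v)\le b$ and $x^0+v$ admissible. The variables $s_i(1+|Z_i|)$ are sub-Gaussian, so symmetrization and eq. 2 give, for $\gamma>0$,

$$Ee^{\gamma\Xi}\le E\exp\Big(C\gamma\sup_{N(v)\le b}\sum_is_i(1+|Z_i|)A_iv\Big)\le\exp(3SL+C\gamma^2b^2).$$

Taking $\gamma=\sqrt{SL}/b$, we get $\Xi\le C_2b\sqrt{SL}$ with probability at least $1-e^{-2SL}$.

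Next, let $T$ index the $S$ largest entries of $x^0$, and let $T_1$ index the $3S$ largest entries of $v$ outside $T$. Cutting the rest of $v$ into blocks of size $3S$, as in [7], gives

$$\|v_{T\cup T_1}\|_2\le\frac2{\sqrt3}\|Av\|_2+\frac{\sqrt5}3\,\frac{\|v_{T^c}\|_1}{\sqrt S},\qquad\|v_{(T\cup T_1)^c}\|_2\le\frac{\|v_{T^c}\|_1}{\sqrt{3S}}.$$

Thus $\|v_T\|_1\le2\sqrt S\|Av\|_2+\frac34\|v_{T^c}\|_1$ and $N(v)\le C(\|Av\|_2+\|v_{T^c}\|_1/\sqrt S)$. Consequently,

$$\|x^0+v\|_1-\|x^0\|_1\ge\|v_{T^c}\|_1-\|v_T\|_1-2\sqrt S\,e_1(x^0)\ge\sqrt S\big(c_2N(v)-3\|Av\|_2-2e_1(x^0)\big).$$

Choose $C_0=2C_2/c_2$. On the event above, every admissible $x^0+v$ with $N(v)=b$ satisfies

$$\begin{aligned}J(x^0+v)-J(x^0)&\ge c_1\|Av\|_2^2+\sqrt{SL}\,\big(C_2b-3C_0\|Av\|_2-2C_0e_1(x^0)\big)\\&\ge\sqrt{SL}\,\big(C_2b-C\sqrt{SL}-2C_0e_1(x^0)\big).\end{aligned}$$

This exceeds 1 when $b$ is a large multiple of $\sqrt{SL}+e_1(x^0)$. We finish by convexity, as in [23]. If $N(x^*-x^0)\ge b$, the segment from $x^0$ to $x^*$ would contain a point at $N$-distance $b$ from $x^0$ with objective at most $J(x^0)+1$, a contradiction. ■

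The next theorem shows that the dependence on $q$ in Theorem 3 is unavoidable, whatever decoder is used. For $1\le p\le2$, define the *lacunary family* $\mathcal F_p$ by

$$P_\theta(Y=2^k)\propto2^{3pk(k-1)/2}\,e^{\theta2^k},\qquad k=10,11,\dots,\tag{12}$$

on $\Theta=[\vartheta_{10},0)$, where $\vartheta_k=-4pk\,2^{-k}\log2$.

**Theorem 5**

1) *A family has the $0$-recovery property if and only if $\tau_2>0$, and the best $K$ is of order $1/\tau_2$. More precisely, let $\tau>\tau_2$ and $2\le S\le m/8$. For all large $n$ there is a matrix with $\delta_{4S}\le1/4$ on which every decoder, for some admissible $S$-sparse signal, errs by at least $c\sqrt{SL}/\tau$ with probability at least $1/3$.*
2) *For $0\le q\le1$, the family $\mathcal F_p$ has the $q$-recovery property, with some finite constants, if and only if $q\le2-p$.*
3) *Let $0<q\le1$. The Bernoulli family with logits in $[-B,B]$ has the $q$-recovery property with constants $(Ce^{B/(2-q)},C)$. Conversely, for each fixed $K'$ and all large $B$, the property requires $K\ge ce^{B/(2-q)}B^{-3/2}$, where $c$ depends on $q$ and $K'$.*

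*Proof:* The positive statements follow from Theorem 3 and the lower bounds on $\tau_p$ in Lemmas 4.1 and 4.2.

For the lower bound in part 1, choose an interior point $\theta\in\Theta$ near which $\psi''\le\tau^2$. For $n\ge CSL$ there is a matrix with entries $\pm n^{-1/2}$ and $\delta_{4S}\le1/4$ [2]. By changing signs of rows, make its first column positive.

The constant-weight Varshamov–Gilbert bound [15, Lemma 4.10] provides $\omega_0,\dots,\omega_M\in\{0,1\}^{m-1}$ of weight $S-1$, at mutual Hamming distance at least $(S-1)/2$, with $M\ge2$ and $\log M\ge cSL$. (When $SL$ is bounded, three disjoint supports suffice.) Consider the signals $(\sqrt n\,\theta,\ c_1\sqrt L\,\omega_j/\tau)$.

For large $n$, all their natural parameters lie in the chosen neighborhood of $\theta$. Their mutual Kullback–Leibler divergences are then at most $\frac54c_1^2SL$, and their mutual distances are at least $c_1\sqrt{SL}/(2\tau)$. For small $c_1$, Fano's inequality [21, Theorem 2.5] gives the claim.

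For parts 2 and 3, suppose that the $q$-recovery property holds with $q>0$ and, without loss of generality, $K'\ge1$. Let $(d,W)$ be as in Lemma 4. Define $\alpha$ by $K'\alpha^{1/2-1/q}(10W)^{1/q}=d/4$, so that $\alpha$ is a constant multiple of $(W/d^q)^{2/(2-q)}$.

Suppose that $\alpha\le1/64$, and take $S=\lfloor\alpha n\rfloor$. The matrix of Lemma 4 then has $\delta_{4S}\le1/4$. Since $2/5>1/4$, that lemma forces

$$d\sqrt n/2\le K\sqrt{SL}+K'S^{1/2-1/q}(10nW)^{1/q}.$$

Dividing by $\sqrt n$ and letting $n\to\infty$, we obtain

$$K\ge\frac d{4\sqrt{\alpha\log(e/\alpha)}}=c\,\frac{(d^2/W)^{1/(2-q)}}{\sqrt{\log(e/\alpha)}},\tag{13}$$

where $c$ depends on $q$ and $K'$.

For the Bernoulli family, Lemma 4.1 gives $d=1$ and $W=CB^qe^{-B}$. Then $\alpha\to0$ as $B\to\infty$, and eq. 13 proves part 3.

For $\mathcal F_p$, Lemma 4.2 gives $d=2^{-k}$ and $W=Ck^q2^{-(p+q)k}$. Hence $K\ge c\,2^{(p+q-2)k/(2-q)}k^{-3/2}$ for all large $k$. This is impossible if $p+q>2$. ■

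We can also quantify the loss beyond the threshold $p+q=2$.

**Theorem 6** *Let $0<q\le1$, $2-q\le p\le2$ and $n^{q/2}\le R\le n/128$. Consider the admissible signals with $\|x^0\|_q^q\le R$, and put*

$$\mathcal E=n\,(R/n)^{2/(p+q)}.$$

1) *Suppose that $\tau_p>0$, $m\ge4\lceil R\rceil$ and $\delta_{4\lceil R\rceil}\le1/4$. Then some decoder achieves $\|x^*-x^0\|_2^2\le C\mathcal E\log(em)$ with probability at least $3/4$ for each such signal. Here $C$ depends only on $q$ and $\tau_p$.*
2) *For the family $\mathcal F_p$, there is such a matrix with $m=n+1$ on which every decoder, for some such signal, has $\|x^*-x^0\|_2^2\ge c\,\mathcal E/\log n$ with probability at least $2/5$.*

At $p=2-q$ we have $\mathcal E=R$, which is the Gaussian order up to logarithms. The example in the Introduction is $p=2$, $q=1$, $R=\sqrt n$.

*Proof:* 1) Put

$$\bar\tau=\min\{1,\tau_p\},\qquad d_*=(R/n)^{1/(p+q)},\qquad\tau=\bar\tau^2d_*^{(p+q-2)/(2-q)}.$$

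Then $\tau\le\min\{1,\tau_2\}$, and $(\tau d)^{2-q}\le(\tau_pd)^p$ for $d\ge d_*$. Since $\Delta_{2-q}\ge\Delta_p$, Lemma 1 gives eq. 7.

Apply eq. 8 with $S=\lceil R\tau^q\rceil\le\lceil R\rceil$. The assumption $R\ge n^{q/2}$ implies $\tau\ge\bar\tau^2n^{-1/2}$, and so $R\tau^q\ge\bar\tau^{2q}$. Thus both $S/\tau^2$ and $e_q(x^0)^2$ are at most $CR\tau^{q-2}\le Cnd_*^2=C\mathcal E$.

2) Apply Lemmas 4 and 4.2 with the least $k\ge10$ for which $|\vartheta_k|^q\le1/2$ and $10nW\le R/2$. Since $R\ge n^{q/2}$, the signal supplied by Lemma 4 lies in the ball. Minimality of $k$ gives $k\le C\log n$ and $2^{-(p+q)k}\ge cR/(n\log^qn)$. The squared error is at least $n2^{-2k}/4$, and $2q/(p+q)\le1$. ■

We now prove the lemmas. The first converts a moment bound into a bound on the separation of two members of the family.

**Lemma 1** *Let $p_0,p_1$ correspond to parameters in $\Theta$ at distance $d>0$. Then $\rho$ in eq. 6 is monotone in $y$, and for $1\le p\le2$,*

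$$\int\sqrt{p_0p_1}\le e^{-\tau_2^2d^2/8},\qquad\Delta_p\ge\tfrac1{16}\min\{1,(\tau_pd)^p\}.$$

*Proof:* Write $u=\frac12\log(p_1/p_0)=\pm d(y-a)/2$, where $a$ is a constant. Then $\rho=\tanh u$ and $(p_0+p_1)/2=\sqrt{p_0p_1}\cosh u$.

The function $\sqrt{p_0p_1}$ is a multiple of the density at the midpoint of the two parameters. The multiple is at most $e^{-\tau_2^2d^2/8}$, because $\psi''\ge\tau_2^2$. This proves the first bound.

With $E_*$ denoting expectation at the midpoint,

$$\Delta_p=\frac{M}{E_*\cosh u},\qquad M=E_*\big[|\tanh u|^p\cosh u\big].$$

Now $\tanh^2u\cosh u=\cosh u-1/\cosh u\ge\cosh u-1\ge u^2/2$. Hence

$$|\tanh u|^p\cosh u\ge\cosh u-1,\qquad|\tanh u|^p\cosh u\ge(\tanh^2u\cosh u)^{p/2}\ge|u|^p/2.$$

The first inequality gives $\Delta_p\ge M/(1+M)$, and the second gives $M\ge(\tau_pd)^p/8$. ■

The next lemma is the main step. Without an upper bound on the variance, a small perturbation of the signal can change the law of a measurement completely. The test therefore discounts the measurements on which either candidate perturbation is large.

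**Lemma 2** *Assume $\delta_{4S}\le1/4$, $\tau_2\ge1$, and eq. 7 with $\tau=1$. There are $\varepsilon,c>0$, depending only on $q$, and a measurable data-dependent relation "$z$ beats $z'$" on $\mathcal Z$, such that:*

1) *$z$ and $z'$ never beat each other;*
2) *if $r=r(z,z')$ satisfies $\varepsilon r\ge\sqrt{SL}+d_*\sqrt n$, and the true signal lies in $z+H(\varepsilon r)$, then $z$ beats $z'$ with probability at least $1-2e^{-cr^2}$.*

*Proof:* We proceed in five steps. The constants $c,C$ do not depend on $\varepsilon\in(0,1)$, which is chosen last.

1) *Statistics for one measurement.* Let $I_i$ be the closed middle third of the segment from $A_iz$ to $A_iz'$, and let $d_i$ be its length. Thus $\sum_id_i^2=r^2$. Call $i$ *active* if $d_i>0$, $d_i\ge d_*$ and $I_i\subset\Theta$.

For active $i$, let $P_i^0$ be the law at the endpoint of $I_i$ nearer to $A_iz$, and $P_i^1$ the law at the other endpoint. Define $\rho_i$, $\bar E_i$ and $\Delta^{(i)}=\bar E_i|\rho_i|^{2-q}$ for this pair, as in eq. 6. Call an active index *large* if $d_i>16$, and *small* otherwise.

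For small $i$, eq. 7 gives $\Delta^{(i)}\ge cd_i^{2-q}$. Set

$$f_i=d_i^2\operatorname{sign}(\rho_i)\,|\rho_i|^{1-q}/\Delta^{(i)}.$$

Then $\bar E_i[f_i\rho_i]=d_i^2$ and $|f_i|\le Cd_i^q\le C$. If $q<1$, then with $\kappa=(2-q)/(1-q)\ge2$,

$$\bar E_i|f_i/d_i|^\kappa=\big(d_i^{2-q}/\Delta^{(i)}\big)^{1/(1-q)}\le C.\tag{14}$$

In all cases, $\bar E_if_i^2\le Cd_i^2$.

We split $f_i$ into layers. If $q\in\{0,1\}$, there is only the layer $f_{i0}=f_i$. Otherwise, define $f_{i0},f_{i1},\dots$ by requiring $f_{i0}+\dots+f_{ij}$ to equal $f_i$ clipped to the interval $[-2^{j(1-q)}d_i,\,2^{j(1-q)}d_i]$.

Only finitely many layers are nonzero. Each is an odd nondecreasing function of $\rho_i$, and $\sum_j|f_{ij}|=|f_i|$. For $q>0$,

$$|f_{ij}|\le C2^{j(1-q)}d_i,\qquad\sum_j2^{jq}\,\bar E_if_{ij}^2\le Cd_i^2.\tag{15}$$

This is immediate for $q=1$. For $q<1$, layer $j\ge1$ vanishes unless $|f_i|>2^{(j-1)(1-q)}d_i$. Hence $\sum_j2^{jq}f_{ij}^2\le Cd_i^2(1+|f_i/d_i|^\kappa)$, and eq. 14 applies.

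Put $F_{ij}=f_{ij}-\bar E_if_{ij}$ and $\gamma_{ij}=\bar E_i[f_{ij}\rho_i]\ge0$. Then $\sum_j\gamma_{ij}=d_i^2$, and $F_{ij}$ has mean $-\gamma_{ij}$ under $P_i^0$.

For large $i$, use the single layer $F_{i0}=d_i^2\operatorname{sign}(\rho_i)$, and put $\gamma_{i0}=d_i^2$.

2) *The test.* Let $t_j=2^{-j}\sqrt L$. For $q>0$, obtain $h^{(j)}$ by rounding each entry of $h$ toward zero to a multiple of $t_j$. For $q=0$, let $h^{(j)}=h$. Define the weights

$$w_{ij}(h)=\Big(1-\mathbf 1\{|A_ih^{(j)}|>d_i/2\}-\frac{2|A_i(h-h^{(j)})|}{d_i}\Big)_+.$$

Note that $w_{ij}(h)>0$ implies $|A_ih|\le d_i$. Set

$$\Gamma(h,h')=\sum_{i\text{ active}}\sum_jw_{ij}(h)\,w_{ij}(h')\,F_{ij}(y_i).$$

We say that $z$ *beats* $z'$ if $\inf_h\sup_{h'}\Gamma(h,h')<0$. Here $h$ and $h'$ range over $H(\varepsilon r)$, subject to $z+h$ and $z'+h'$ being admissible, with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

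When both ranges are nonempty, this quantity is a Lipschitz function of the finitely many numbers $F_{ij}(y_i)$. The relation is therefore measurable. Exchanging $z$ and $z'$ changes the sign of every $F_{ij}$, which proves part 1.

3) *The drift.* From now on, let $z+h$ be the true signal, and let $h'$ be any competitor in the definition above. If $|A_ih|\le d_i$ and $|A_ih'|\le d_i$, then $I_i$ lies between two points of $\Theta$. Also, vectors in $H(\varepsilon r)$ have $l_1$-norm at most $3\sqrt S\varepsilon r$. By eq. 1,

$$\sum_{i\text{ inactive}}d_i^2\le nd_*^2+\|Ah\|_2^2+\|Ah'\|_2^2\le C\varepsilon^2r^2.$$

Next, $1-w_{ij}(h)\le2v_i/d_i$ for all $j$, where

$$v_i=|A_ih^{(0)}|+\sum_{k\ge1}|A_i(h^{(k)}-h^{(k-1)})|.$$

The $l_1$-norms of $h^{(0)}$ and of these increments sum to $\|h\|_1$. Their $l_\infty$-norms sum to at most $\|h\|_\infty+\sqrt L$. So eq. 1 gives $\|v\|_2\le C\varepsilon r$, and by Cauchy–Schwarz, $\sum_{i,j}\gamma_{ij}(1-w_{ij}(h))\le C\varepsilon r^2$. The same holds for $h'$. Therefore

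$$\sum_{i,j}\gamma_{ij}\,w_{ij}(h)\,w_{ij}(h')\ge(1-C\varepsilon)r^2.\tag{16}$$

4) *The fluctuations.* If $|A_ih|\le d_i$, the true parameter $A_i(z+h)$ lies on the same side of $I_i$ as $A_iz$. By stochastic monotonicity, we can couple $y$ with independent variables $\tilde y_i\sim P_i^0$ so that $\rho_i(y_i)\le\rho_i(\tilde y_i)$ for all such active $i$. The other indices have weight zero. Hence eq. 16 gives

$$\sup_{h'}\Gamma(h,h')\le-(1-C\varepsilon)r^2+2\Xi_0+\Xi,\tag{17}$$

where

$$\Xi_0=\sum_{i\text{ large}}d_i^2\,\mathbf 1\{\rho_i(\tilde y_i)\ge0\},$$

$$\Xi=\sup_{h'\in H(\varepsilon r)}\sum_{i\text{ small}}\sum_jw_{ij}(h)\,w_{ij}(h')\big(f_{ij}(\tilde y_i)-Ef_{ij}(\tilde y_i)\big).$$

By Lemma 1, $P_i^0(\rho_i\ge0)\le e^{-d_i^2/8}$. There are at most $r^2/256$ large indices, so $Ee^{\Xi_0/8}\le2^{r^2/256}$. It follows that $P(\Xi_0\ge r^2/16)\le e^{-r^2/256}$.

Step 5 shows that

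$$E\,\Xi\le C\varepsilon r^2.\tag{18}$$

The supremum defining $\Xi$ can be restricted to a countable dense set of weight arrays. Its $i$th summand is bounded by $C$. It has variance at most $Cd_i^2$, because expectations of nonnegative functions under $P_i^0$ are at most twice those under $\bar E_i$. By eq. 3, $\Xi\le C\varepsilon r^2+r^2/8$ with probability at least $1-e^{-cr^2}$.

For small $\varepsilon$, the right side of eq. 17 is then at most $-r^2/2$. This proves part 2, subject to eq. 18.

5) *Proof of eq. 18.* All sums over $i$ now run over small indices. Write $\alpha_{ij}=w_{ij}(h)f_{ij}(\tilde y_i)$.

First let $q=0$. Then $w_{i0}(h')=\mathbf 1\{|A_ih'|\le d_i/2\}$, and $h'$ is $3S$-sparse. On any $N\ge3S$ indices, these indicators form at most $\binom m{3S}(CN/S)^{3S}$ patterns, by counting the faces of a hyperplane arrangement for each support. Their VC dimension is thus at most $CSL$. Symmetrization and eq. 4 give $E\Xi\le C\sqrt{SL}\,r\le C\varepsilon r^2$.

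Now let $q>0$. Conditionally on $\tilde y$, eq. 15 shows that

$$G_{jl}=2\sum_is_i\alpha_{ij}A_{il}/d_i$$

satisfies $P(|G_{jl}|>u)\le2e^{-u^2/(2\sigma_j^2)}$, with $\sigma_j=C2^{j(1-q)}$. Put $\lambda_j=\sigma_j\sqrt{2L}$ and $\eta_j=2^{-jq}/\varepsilon$. Assign to layer $j$ the penalty

$$\Pi_j(h')=\eta_jL\sum_l\big|h_l'^{(j)}/t_j\big|^{q/2}+\lambda_j\|h'-h'^{(j)}\|_1.$$

For $a\ge0$, summing geometric series gives

$$\sum_{j:\,t_j\le a}2^{-jq}(a/t_j)^{q/2}\le CL^{-q/2}a^q,\qquad\sum_j2^{j(1-q)}\min\{a,t_j\}\le CL^{(1-q)/2}a^q.$$

Recall here that only $j=0$ occurs when $q=1$. Apply these bounds with $a=|h'_l|$ and sum over $l$. For $h'\in H(\varepsilon r)$ we obtain

$$\sum_j\Pi_j(h')\le\frac C\varepsilon L^{1-q/2}\|h'\|_q^q\le\frac C\varepsilon(SL)^{1-q/2}(\varepsilon r)^q\le C\varepsilon r^2.$$

Subtract $2\Pi_j$ from layer $j$, and symmetrize each layer separately. This gives

$$E\Xi\le C\varepsilon r^2+2\sum_jE\sup_{h'}\Big[\sum_is_i\alpha_{ij}w_{ij}(h')-\Pi_j(h')\Big].\tag{19}$$

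Condition on $\tilde y$, and use eq. 2 to remove the function $t\mapsto(1-t)_+-1$ from the weights; the constant term has mean zero. Then let $h'^{(j)}$ and $h'-h'^{(j)}$ vary independently. The $j$th expectation in eq. 19 is bounded by the sum of the following two terms.

The first comes from the lattice part $h'^{(j)}=t_jk$. Bounding the maximum by a logarithm of a sum of exponentials,

$$\begin{aligned}&E\sup_{k\in\mathbb Z^m}\Big[\sum_is_i\alpha_{ij}\mathbf 1\{t_j|A_ik|>d_i/2\}-\eta_jL\sum_l|k_l|^{q/2}\Big]\\&\qquad\le\frac{\sum_i\alpha_{ij}^2}{2\eta_j}+\eta_jm\log\Big(1+2\sum_{a=1}^\infty e^{-La^{q/2}}\Big)\le\frac{\sum_i\alpha_{ij}^2}{2\eta_j}+C\eta_jS.\end{aligned}$$

Here we used $L\ge1$ and $me^{-L}\le S$.

The second comes from the remainder. Using eq. 2 again to remove the absolute values, it is at most

$$E\sup_{\|u\|_\infty\le t_j}\Big[\sum_lG_{jl}u_l-\lambda_j\|u\|_1\Big]=t_j\sum_lE(|G_{jl}|-\lambda_j)_+\le2t_j\sigma_jme^{-L}\le CS\sqrt L\,2^{-jq}.$$

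Finally, average over $\tilde y$ and sum over $j$. By eq. 15, the total is at most $C(\varepsilon r^2+S/\varepsilon+S\sqrt L)$. Since $SL\le\varepsilon^2r^2$, eq. 18 follows. ■

The following lemma supplies the curvature used in Theorem 4.

**Lemma 3** *Let $\tau_1\ge1$ and $y\sim P_\theta$, and define $g$ by eq. 10. Put $Z=g(\theta)$ and $D(t)=g(\theta+t)-Z$, for $\theta+t\in\Theta$. Then $Z$ is standard normal, and*

$$E\min\{|D(t)|,1\}\ge\frac{\min\{1,|t|\}}{32},\qquad|D(t)|\ge\frac{|t|}2-2|Z|-C.$$

*The second inequality holds almost surely for all $t$, with $C$ absolute.*

*Proof:* By reflection, we may take $t>0$. The variable $U=\Phi(-Z)$ is the randomized probability integral transform of $y$, so it is uniform on $(0,1)$.

Let $Q$ be the quantile function of $P_\theta$. Put $\Lambda=(p_{\theta+t}/p_\theta)\circ Q$ and $\beta(u)=\int_0^u\Lambda$. The function $\Lambda$ is positive and nondecreasing, $\beta(1)=1$, and eq. 10 gives $\Phi(-g(\theta+t))=\beta(U)$.

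The function $u-\beta(u)$ is concave and vanishes at 0 and 1. Its maximum is the total variation distance between $P_\theta$ and $P_{\theta+t}$, which equals $\Delta_1$. Its integral is therefore at least $\Delta_1/2$. Since $\Phi$ is 1-Lipschitz, $\min\{D(t),1\}\ge U-\beta(U)$. The first inequality follows from Lemma 1.

Next, monotonicity of $\Lambda$ and Lemma 1 give

$$2\sqrt{\beta(u)(1-u)}\le\frac{\beta(u)}{\sqrt{\Lambda(u)}}+(1-u)\sqrt{\Lambda(u)}\le\int_0^1\sqrt\Lambda\le e^{-t^2/8}.$$

Taking $u=U$, we get $\Phi(-g(\theta+t))\,\Phi(Z)\le e^{-t^2/4}$. Since $\Phi(a)\ge ce^{-a^2}$ for all real $a$, it follows that $g(\theta+t)^2+Z^2\ge t^2/4-C$. This implies the second inequality. ■

We turn to the lower bounds. The next lemma applies the method of two fuzzy hypotheses [21]. We then verify its condition for two particular families.

**Lemma 4** *Let $0<q\le1$, and let $\theta_0,\theta_1\in\Theta$ be at distance $d$. Suppose that there are probability measures $\pi_0,\pi_1$ on $\Theta$ such that*

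$$\int P_\theta\,\pi_0(d\theta)=\int P_\theta\,\pi_1(d\theta),\qquad\int|\theta-\theta_b|^q\,\pi_b(d\theta)\le W\quad(b=0,1).\tag{20}$$

*The $n$ by $n+1$ matrix $A=[\,n^{-1/2}\mathbf 1\ \ I_n\,]$ has $\delta_k\le\sqrt{k/n}$. For every decoder there is an admissible signal $x^0=(\sqrt n\,\theta_b,h)$, with $b\in\{0,1\}$ and $\|h\|_q^q\le10nW$, for which $\|x^*-x^0\|_2\ge d\sqrt n/2$ with probability at least $2/5$.*

*Proof:* If $x=(x_1,h)$ is $k$-sparse, then

$$\big|\|Ax\|_2^2-\|x\|_2^2\big|=2|x_1\langle\mathbf 1,h\rangle|/\sqrt n\le\sqrt{k/n}\,\|x\|_2^2.$$

Under hypothesis $b$, take $x_1=\sqrt n\,\theta_b$, and draw the natural parameters $\theta_b+h_i$ independently from $\pi_b$. By eq. 20, the law of $y$ does not depend on $b$. Thus, for one value of $b$, the error in the first coordinate is at least $d\sqrt n/2$ with probability at least $1/2$.

By Markov's inequality, $\|h\|_q^q>10nW$ has probability at most $1/10$. Averaging over the remaining $h$ gives the claim. ■

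**Lemma 4.1 (Bernoulli noise)** *For the Bernoulli family with $\Theta=[-B,B]$, we have $\tau_p^p\ge e^{-B}/8$. If $B\ge1$, eq. 20 holds with $d=1$ and $W=CB^qe^{-B}$.*

*Proof:* Each outcome has probability at least $e^{-B}/2$, and any real number is at distance at least $1/2$ from one of the two outcomes. This gives the first claim.

Let $\mu(\theta)=1/(1+e^{-\theta})$, $\theta_0=-B$ and $\theta_1=1-B$. Let $\pi_1$ be the point mass at $\theta_1$. Let $\pi_0$ put mass $\eta$ at 0 and mass $1-\eta$ at $\theta_0$, where

$$\eta=\frac{\mu(\theta_1)-\mu(\theta_0)}{1/2-\mu(\theta_0)}\le\min\{1,Ce^{-B}\}.$$

Both mixtures are Bernoulli with mean $\mu(\theta_1)$, and the larger of the two costs in eq. 20 is $\eta B^q$. ■

**Lemma 4.2 (Lacunary noise)** *The family $\mathcal F_p$ has $\tau_p\ge1/8$. For each $k\ge10$, eq. 20 holds with $\theta_0=\vartheta_k$, $\theta_1=\vartheta_k+2^{-k}$ and $W=Ck^q2^{-(p+q)k}$.*

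*Proof:* The weights in eq. 12 are summable for every $\theta<0$. Write $P_\theta(l)$ for $P_\theta(Y=2^l)$. The ratio

$$r_l(\theta)=P_\theta(l+1)/P_\theta(l)=2^{3pl}e^{\theta2^l}$$

increases with $\theta$. The sequence $\vartheta_l$ increases to zero, and direct substitution gives

$$r_l(\vartheta_l)=2^{-pl},\qquad r_l(\vartheta_{l+1})=2^{p(l-2)}.$$

Hence, for $\theta\in[\vartheta_k,\vartheta_{k+1}]$,

$$r_l(\theta)\ge2^{p(l-2)}\ge2^8\quad(l<k),\qquad r_l(\theta)\le2^{-pl}\le2^{-8}\quad(l>k),\tag{21}$$

while $2^{-pk}\le r_k(\theta)\le2^{pk}$.

It follows that $P_\theta(k)+P_\theta(k+1)\ge1/2$, and that both terms are at least $2^{-pk}/4$. Any real $a$ is at distance at least $2^{k-1}$ from $2^k$ or from $2^{k+1}$. So $E_\theta|Y-a|^p\ge2^{-p}/4$, and $\tau_p\ge1/8$.

Now fix $k$. Give sequences $a=(a_l)_{l\ge10}$ the norm $\|a\|=\sum_l2^{|l-k|}|a_l|$, and consider the operator $Ma=\sum_ja_jP_{\vartheta_j}$. The bounds above show that $P_{\vartheta_j}(l)\le2^{-8|l-j|}$. Therefore

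$$\|M-I\|\le\sup_j\sum_{l\ne j}P_{\vartheta_j}(l)\big(1+2^{|l-j|}\big)\le4\sum_{t\ge1}2^{-7t}<\tfrac12.$$

Thus $M$ is invertible, and $\|M^{-1}\|\le2$.

Both $\theta_0$ and $\theta_1$ lie in $[\vartheta_k,\vartheta_{k+1}]$, and $r_k\le e\,2^{-pk}$ at both points. By eq. 21, each of $P_{\theta_0},P_{\theta_1}$ is within $C2^{-pk}$ of the unit mass at index $k$ in this norm. Consequently, there is a sequence $a$ with

$$P_{\theta_1}-P_{\theta_0}=\sum_ja_jP_{\vartheta_j},\qquad\|a\|\le C2^{-pk}.$$

Comparing total masses shows that the positive and negative parts of $a$ have the same sum $\eta$. Writing $[\theta]$ for the point mass at $\theta$, put

$$\pi_0=\frac{[\theta_0]+\sum_ja_j^+[\vartheta_j]}{1+\eta},\qquad\pi_1=\frac{[\theta_1]+\sum_ja_j^-[\vartheta_j]}{1+\eta}.$$

The two mixtures coincide. Finally, $|\vartheta_j-\theta_b|\le\max\{|\vartheta_j|,|\vartheta_k|\}\le2^{|j-k|}|\vartheta_k|$. Both costs in eq. 20 are therefore at most $|\vartheta_k|^q\|a\|\le Ck^q2^{-(p+q)k}$. ■

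## IV. Summary

Under random exponential-family noise, sparse and compressible recovery make different demands on the noise distribution. RIP gives the Gaussian rate for sparse signals exactly when the variance is bounded below. For $l_q$-compressible signals, a lower bound on the moment of order $2-q$ suffices, and a lower bound on a higher moment does not. We obtained the rates beyond this threshold up to logarithms, and a convex decoder for $q=1$. The distinction already appears in logistic regression, where the noise constant changes from $e^{B/2}$ for sparse signals to essentially $e^B$ for $l_1$-compressible ones.

Several questions remain. For $q>0$ we have shown that the order $2-q$ is sharp, but not that $\tau_{2-q}>0$ is necessary for each individual family. Our lower bounds for $q>0$ use a matrix with an identity block, and matrices with uniformly small entries may allow better guarantees. Finally, we do not know whether the constant $1/\tau_{2-q}$ can be attained efficiently when $q<1$.

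## References

[1] F. Abramovich and V. Grinshtein. Model selection and minimax estimation in generalized linear models. *IEEE Trans. on Information Theory*, 62(6):3721–3730, 2016.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

[3] E. W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20(4):477–501, 1949.

[4] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[5] P. Bellec, G. Lecué, and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46(6B):3603–3642, 2018.

[6] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42(3):273–325, 2006.

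[7] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223, 2006.

[8] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

[9] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *Journal of the AMS*, 22(1):211–231, 2009.

[10] P. Dunn and G. Smyth. Randomized quantile residuals. *Journal of Computational and Graphical Statistics*, 5(3):236–244, 1996.

[11] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Applied and Computational Harmonic Analysis*, 26(3):395–407, 2009.

[12] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3):1060–1077, 2005.

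[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] K.-Y. Lee and T. Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492, 2020.

[15] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[16] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

[17] G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. on Information Theory*, 57(10):6976–6994, 2011.

[18] I. Rish and G. Grabarnik. Sparse signal recovery with exponential-family noise. IBM Research Report RC24836, 2009.

[19] V. Sadhanala, R. Bassett, J. Sharpnack, and D. McDonald. Exponential family trend filtering on lattices. arXiv:2209.09175, 2022.

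[20] S. Sardy, M. van Cutsem, and S. van de Geer. The pivotal information criterion. arXiv:2603.04172, 2026.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] I. Vajda. $\chi^\alpha$-divergence and generalized Fisher's information. In *Trans. of the Sixth Prague Conference on Information Theory*, pages 873–886, 1973.

[23] S. van de Geer. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36(2):614–645, 2008.

[24] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
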